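# The Exact Worst-Case Ratio of Data Selection for Mean Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection fixes a learning rule and asks how well it can perform on $n$ well-chosen examples. For the empirical mean in $\mathbb R^d$, determining the worst-case loss ratio $F(d,n)$ was posed as an open problem at COLT 2025. Existing answers are confined to special cases or are asymptotic. We determine $F(d,n)$ in closed form for every budget $n$ and all but finitely many dimensions $d$. Specifically, we regard data points as sources in a multi-source transfer problem, and balance the bias and the variance of the quantities taken from them. We then construct integer quantities that attain this balance. The same formula is a lower bound in every dimension $d\ge2$.

## 1 Introduction

Training on a small selection from a dataset saves computation, but usually increases the loss. Hanneke, Moran, Shlimovich and Yehudayoff [1] studied the worst case of this increase. They showed that, on the real line, the average of $n$ selected points achieves at most $2n/(2n-1)$ times the optimal squared loss, and that this factor is sharp. They then asked [2]: *what is the exact factor in dimension $d$?*

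The problem has a parallel in transfer learning. Zhang et al. [3] treat the quantity of samples taken from each source as a decision variable. They write the error of the pooled estimator as a variance term plus a quadratic bias term, and find that taking less from a source can be optimal. We borrow their terms, with individual data points as sources, and a similar trade-off appears. Selecting a rare point less often than its frequency suggests reduces the variance of its count, at the price of a bias. We show that this trade-off determines $F(d,n)$ exactly in high dimensions. Our contributions are:

a) We give a closed formula for $F(d,n)$, valid for all $n\ge1$ and all $d\ge d_0$, where $d_0$ is an absolute constant.

b) We give a rounding algorithm that realizes the required means and covariances with nonnegative integer counts.

c) For $d\ge d_0$ we obtain the exact large-budget constant. We also show that the uniformly weighted regular simplex stops being a worst dataset at $n\sim(2d)^{2/3}$.

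We do not prove the upper bound for $d<d_0$; see Appendix D.

**Table 1: Comparison with earlier results.** Here $\Gamma_d=\lim_n n(F(d,n)-1)$.

| Work | Dimension | Budget | Result |
|---|---|---|---|
| Hanneke et al. [1] | $d=1$ | all $n$ | exact |
| Huang [5] | $d\le3$ | all $n$ | exact |
| Qin; Mishra [5] | $d\le5$ | $n\to\infty$ | exact $\Gamma_d$ |
| Qin [5] | $d\to\infty$ | $n\to\infty$ | leading term of $1-\Gamma_d$ |
| This work | all $d\ge d_0$ | all $n$ | exact |

## 2 Related Work

Two lines of research are relevant. One is worst-case data selection [1, 2, 4, 5], where the closest results are those in Table 1. The other is unequal-probability sampling [7–10], which supplies ingredients of our rounding procedure. An exact ratio requires prescribed second moments, with no error at the extremal configuration, so asymptotic variance formulas do not suffice here. Appendix B gives details.

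## 3 Problem Formulation

For a finite multiset $D\subset\mathbb R^d$, let $L_D(\theta)=|D|^{-1}\sum_{z\in D}\|\theta-z\|^2$. Its minimum $L_D^*$ is attained at the mean $\mu$. As in [1], a point may be selected repeatedly, and
$$F(d,n)=\sup_{D:\,L_D^*>0}\ \min_{z_1,\dots,z_n\in D}\frac{L_D\big(\frac1n\sum_i z_i\big)}{L_D^*}.$$

Suppose that $\mu=\sum_i\lambda_ix_i/n$, with *sources* $x_i\in D$ and *masses* $\lambda_i\ge0$ of sum $n$. Taking $k_i$ copies of $x_i$, where $\sum_i k_i=n$, gives the excess loss
$$n^{-2}(k-\lambda)^T\Theta^T\Theta\,(k-\lambda),\qquad \Theta=[x_0-\mu,\ x_1-\mu,\ \dots].\tag{1}$$
Up to normalization, this is the quadratic form of [3] with identity Fisher information.

Put $\Lambda=\operatorname{diag}(\lambda)$. A *$c$-design* for $\lambda$ is a random vector $k$ of nonnegative integers with sum $n$ such that, with $\delta=\mathbb Ek-\lambda$,
$$\mathbb E(k-\lambda)(k-\lambda)^T=\underbrace{\operatorname{Cov}(k)}_{\text{variance}}+\underbrace{\delta\delta^T}_{\text{bias}}\preceq c\Lambda .$$
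The multinomial distribution is a $1$-design. The following lemma uses the support reduction of [1].

**Lemma 1** (proved in Appendix C.1). *If every $\lambda\in\mathbb R_{\ge0}^{d+1}$ with sum $n$ has a $c$-design, then $F(d,n)\le1+c/n$.*

## 4 Theoretical Analysis and Algorithm

We first solve a symmetric family of instances. We then state that no instance is worse in high dimensions, and describe the algorithm behind the proof.

### 4.1 Symmetric Sources

Let $d\ge2$, and let $h$ be an integer with $1\le h\le\min(n,d/2)$. Let $g_h$ be the unique solution $g\ge1$ of
$$(d-h)(g-1)^2=(d+1-2h)\Big(\frac1h-\frac gn\Big).\tag{2}$$
Define
$$c_h=\frac{d+1-h}{d\,g_h},\qquad c^*=\max_h c_h .$$
In particular $c_1=n/(2n-1)$, and $c_n=1-(n-1)/d$ when $n\le d/2$.

**Proposition 2** (proved in Appendix C.2). *For all $d\ge2$ and $n\ge1$, we have $F(d,n)\ge1+c^*/n$.*

The datasets used here consist of $d$ equally frequent vertices of a regular simplex, together with one apex.

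### 4.2 Arbitrary Sources

**Theorem 3** (proved in Appendices C.3–C.6). *There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and $n\ge1$, every $\lambda\in\mathbb R^{d+1}_{\ge0}$ with sum $n$ has a $c^*$-design. Consequently $F(d,n)=1+c^*/n$, that is,*
$$\boxed{F(d,n)=1+\max_{1\le h\le\min(n,\,d/2)}\ \frac{d+1-h}{d\left(n-\tau_h+\sqrt{\tau_h^2+2\tau_h\,n(n-h)/h}\right)}}$$
*where $h$ is an integer and $\tau_h=\dfrac{d+1-2h}{2(d-h)}$.*

**Corollary 4** (proved in Appendix C.7). *Let $d\ge d_0$.*

- **Case 1 (large budgets).** *The leading constant is*
$$\Gamma_d=\max_{1\le h\le d/2}\frac{d+1-h}{d\left(1+\sqrt{\frac{d+1-2h}{h(d-h)}}\right)}.$$

- **Case 2 (small budgets).** *For $n\le d/2$, the regular-simplex value $F(d,n)=1+\frac{d+1-n}{dn}$ holds if and only if*
$$nh(n-h)(d-h)\le(d+1-2h)(d+1-n)(d+1-n-h)\quad\text{for all }1\le h<n.$$
*As $d\to\infty$, the threshold for this condition is $n=(1+o(1))(2d)^{2/3}$.*

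### 4.3 Rounding Algorithm

Write the expected counts as $\pi_i=\lambda_i(1+b_i)$, where $\sum_i\lambda_ib_i=0$, and put $\delta_i=\lambda_ib_i$. We obtain a $c$-design if the covariance of the counts is
$$M=c\Lambda-\frac cn\lambda\lambda^T-\delta\delta^T.\tag{3}$$
Put $\varepsilon=1-c$ and $\omega=1-c/n$. Define
$$B_c(x)=\frac{\omega x-\varepsilon}{1-2x}\quad(x<1/2),\qquad B_c(x)=\infty\quad(x\ge1/2).$$
For $\lambda_i<1/2$, direct expansion gives
$$M_{ii}-\pi_i(1-\pi_i)=\lambda_i(1-2\lambda_i)\big(B_c(\lambda_i)-b_i\big).\tag{4}$$
An integer variable with mean $\pi_i$ has variance at least $\pi_i(1-\pi_i)$. Hence we need $b_i\le B_c(\lambda_i)$, which forces a negative bias on rare sources.

> **Algorithm 1: Biased rounding of selection quantities**
>
> **Input:** masses $\lambda$ and a target constant $c$.
>
> 1. Set $b_i=\min(B_c(\lambda_i),\beta)$, choosing $\beta$ so that $\sum_i\lambda_ib_i=0$.
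> 2. Split large sources into pieces, order the resulting items, and reserve a final group $U$.
> 3. Round the items outside $U$ one at a time. Pass each rounding error to the later items along a Cholesky column of $M$.
> 4. Draw a fixed-size sample from $U$ whose covariance completes $M$.
>
> **Output:** the total count of each source.

Appendix C.6 specifies the order and the adjustments needed in each case.

## 5 Comparison with Known Values

The formula also agrees with the values reported in [4], none of which is used in our proof.

- For $d=2,3$, only $h=1$ occurs, and the formula gives $2n/(2n-1)$.
- For $d=4$ and $d=5$, the expression for $\Gamma_d$ gives $1/2$ and $(6-2\sqrt3)/5$.
- For large $d$, it gives $1-\Gamma_d\sim\min_h(h/d+h^{-1/2})\sim(27/(4d))^{1/3}$.

## 6 Conclusion

In all sufficiently high dimensions, the worst-case cost of selecting $n$ points for the empirical mean has a closed form, valid for every $n$. It is determined by a simplex with one distinguished vertex. The matching selection rule takes less than the proportional share from rare points and coordinates the rounding errors.

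## References

[1] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT 2025; arXiv:2504.14572.

[2] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Open problem: Data selection for regression tasks. COLT 2025, PMLR 291:6225–6229.

[3] Q. Zhang et al. A high-dimensional statistical method for optimizing transfer quantities in multi-source transfer learning. NeurIPS 2025; arXiv:2502.04242.

[4] E. Borodow. The value of labels in data selection for least squares. arXiv:2611.28169.

[5] Separate 2026 works of Huang, Dewasurendra, Qin, Zheng and Mishra, cited as reported in [4, Sections 1–2].

[6] R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854.

[7] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann. Math. Statist., 1964.

[8] K. Brewer, M. Donadio. The high entropy variance of the Horvitz–Thompson estimator. Survey Methodology, 2003.

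[9] B. Qaqish. A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. Biometrika, 2003.

[10] L. Bondesson, D. Thorburn. A list sequential sampling method suitable for real-time sampling. Scand. J. Statist., 2008.

[11] D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.

[12] M. Deza, M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

## Appendix A: Notations

| Symbol | Description |
|---|---|
| $\lambda_i,\ k_i,\ \pi_i$ | mass, integer count, expected count |
| $b_i,\ \delta_i$ | relative and absolute bias |
| $\zeta$ | the slack $c-\sum_i\lambda_ib_i^2$ |
| $\eta,\ R$ | $d^{-1/3}$ and $d^{1/100}$ |
| $\varphi(x)$ | $\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part |

Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in $n$, $\lambda$ and all indices.

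## Appendix B: Extended Related Work

### B.1 Data Selection

Maurey's sampling argument gives $F(d,n)\le1+1/n$. Further exact values and results on $\Gamma_d$ are due to the authors in [5]. Since those works identify $\Gamma_5$ and the asymptotics of $\Gamma_d$, we claim no priority for the shape of our lower-bound examples. Our contribution is the matching upper bound, with no error term and for every budget. Tinarrage [6] solves the related problem in which the error is compared with an enclosing radius. That bound does not control the error relative to the variance.

### B.2 Sampling and Rounding

The inequality $(k-a)(k-a-1)\ge0$ for integers is the basis of the hypermetric inequalities [12]. Covariances of the approximate form used in Lemma 6 are classical [7, 8]. We need a whole neighbourhood of them to be exactly realizable. Sequential rounding with linear conditional means appears in [9, 10] and is related to Babai's nearest-plane algorithm. Lemma 7 adds control of the conditional means and an exact final stage.

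## Appendix C: Proofs

### C.1 Proof of Lemma 1

Minimize the variance over all probability vectors on $D$ with mean $\mu$. This is a linear program with $d+1$ equality constraints. It therefore has a solution $p$ with at most $d+1$ atoms, whose variance is at most $L_D^*$. Take a $c$-design for $\lambda=np$. The expectation of (1) is at most $cn^{-2}\operatorname{tr}(\Theta^T\Theta\Lambda)\le cL_D^*/n$, so some selection satisfies this bound. ∎

### C.2 Proof of Proposition 2

Fix $h$ and put $T=d+1-2h\ge1$. For real $m$, set
$$(\lambda_0,a_0,w_0)=(n-m,\ n-h,\ 1-2m/d),$$
$$(\lambda_i,a_i,w_i)=(m/d,\ 0,\ 2m-2h+1)\qquad(1\le i\le d).$$
Define
$$P=\sum_iw_i(\lambda_i-a_i)(a_i+1-\lambda_i),\qquad Q=\sum_iw_i\lambda_i(1-\lambda_i/n).$$
Expanding gives
$$dP=Tm^2+2h(h-1)m-dh(h-1),\qquad dQ=(2d-2-T/n)m^2-2d(h-1)m.$$
Let $u=dc_h$. Substituting $g=(d+1-h)/u$ in (2) gives
$$(h-1)(u+h)^2=hu(2d-2-T/n)-dhT.$$
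Hence, for every real $m$,
$$c_hQ-P=\frac{h-1}{d^2h}\big((u+h)m-dh\big)^2.\tag{5}$$

At $m^*=dh/(u+h)$, all masses and weights are positive:

- Since $g_h\ge1$, we have $m^*\ge dh/(d+1)>h-1/2$.
- Equation (2) gives $g_h\le n/h$. Thus $u>h(d-n)/n$, and $m^*<n$.
- It also gives $(g_h-1)^2<T/(h(d-h))\le T^2/h^2$. Thus $u>h$, and $m^*<d/2$.

For rational $m$ near $m^*$, give the point $\sqrt{w_i}\,e_i$ frequency $\lambda_i/n$. These $d+1$ points lie in a $d$-dimensional affine space, and their variance is $Q/n$. A selection $k$ has excess loss $n^{-2}\sum_iw_i(k_i-\lambda_i)^2$. Now
$$(k_i-\lambda_i)^2=(k_i-a_i)(k_i-a_i-1)+(2a_i+1-2\lambda_i)(k_i-\lambda_i)+(\lambda_i-a_i)(a_i+1-\lambda_i).$$
The first term is nonnegative. The weighted middle terms sum to zero, because $w_i(2a_i+1-2\lambda_i)=w_0w_1$ for every $i$. Therefore $F(d,n)-1\ge P/(nQ)$. Letting $m\to m^*$ and using (5) proves the claim. ∎

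### C.3 Properties of $c^*$

From now on $d$ is large and $n\ge2$. For $n=1$ we have $c^*=1$, and the multinomial design suffices.

**Lemma 5.** *Let $\delta^*(m)=-mB_{c^*}(m/d)$.*

*(a) If $0<m<\min(n,d/2)$ and $1\le\delta\le\delta^*(m)$, then*
$$c^*\frac{m(n-m)}n-\delta^2\ \ge\ \varphi(n-m+\delta)+\delta^*(m)-\delta.$$

*(b) We have $0\le1-c^*\le\min\big((n-1)/d,\ 2\eta\big)$.*

*Proof.* (a) Since $c^*\ge n/(2n-1)$, the function $B_{c^*}$ is nondecreasing and exceeds $-1$. Hence $\delta<m$. Let $h=n-\lfloor n-m+\delta\rfloor\in[1,n]$, and use the notation of C.2. Then $w_0>0$ and $w_1\ge2\delta-1\ge1$. Also $T=w_1+dw_0>0$, so $h\le d/2$.

By (5), $c^*Q-P\ge0$. The indices $i\ge1$ contribute $-w_0w_1\delta^*(m)$ to this expression. Thus
$$c^*m(n-m)/n-(\lambda_0-a_0)(a_0+1-\lambda_0)\ge w_1\delta^*(m).$$
The claim follows from $\varphi(\lambda_0+\delta)=(\lambda_0-a_0)(a_0+1-\lambda_0)+w_1\delta-\delta^2$.

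(b) Clearly $c^*\le1$. For $n\le d/2$, the first bound follows from $c^*\ge c_n$. For $n>d^{2/3}$, take $m=d^{2/3}$. Part (a) implies $\delta^*(m)\le\sqrt m$, so $-B_{c^*}(\eta)\le\eta$ and $1-c^*\le2\eta$. In each remaining range of $n$, the bound already proved implies the other. ∎

### C.4 Fixed-Size Samples with Prescribed Covariance

**Lemma 6.** *There is an absolute $\theta>0$ with the following property. Let $\pi_i\in(0,\theta]$ have an integer sum $h\ge2$. Let $C$ be symmetric, with zero row sums and*
$$C_{ii}=\pi_i(1-\pi_i),\qquad C_{ij}=-\frac{\pi_i\pi_j}h(1+e_{ij}),\quad|e_{ij}|\le\theta\quad(i\ne j).$$
*Then the indicator vector of some random $h$-element set has mean $\pi$ and covariance $C$.*

*Proof.* Let $\mathcal C$ be the compact convex set of covariances of random $h$-sets with mean indicator $\pi$. Let $\psi$ be symmetric, with zero diagonal, $|\psi_{ij}|\le1$ and $\sum_j\pi_j\psi_{ij}=0$. For $0<\tau\le1/5$, we first construct $C'\in\mathcal C$ whose relative errors satisfy
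$$e'_{ij}=\tau(1-1/h)\psi_{ij}+O(\theta+\tau^2).\tag{6}$$

For an $h$-set $S$ with indicator $I$, put
$$Z=\sum_{i\in S}(1-\pi_i)=\sum_{j\notin S}\pi_j\in[(1-\theta)h,\ h].$$
Let $\alpha_i=(1-\pi_i)/Z$ on $S$, and $\alpha'_j=\pi_j/Z$ off $S$. Consider the continuous-time chain that replaces $i\in S$ by $j\notin S$ at rate
$$r_{ij}=Z\alpha_i\alpha'_j\Big[1+\tau\Big(\psi_{ij}-\sum_{l\in S}\alpha_l\psi_{lj}-\sum_{l'\notin S}\alpha'_{l'}\psi_{il'}+\sum_{l\in S,\,l'\notin S}\alpha_l\alpha'_{l'}\psi_{ll'}\Big)\Big]>0.$$
Set $r_{ij}=0$ for other pairs. Element $i\in S$ leaves at total rate $1-\pi_i$, and $j\notin S$ enters at total rate $\pi_j$. So the generator maps $I_i$ to $\pi_i-I_i$. For $i\ne j$, it maps $I_iI_j$ to
$$I_i(\pi_j-I_j)+I_j(\pi_i-I_i)-r_{ij}-r_{ji}.$$
The stationary law therefore has mean $\pi$ and covariance $C'_{ij}=-\frac12\mathbb E(r_{ij}+r_{ji})$. In particular $\mathbb EI_iI_j\le\theta\pi_i$.

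Since $\sum_{l\notin S}\alpha'_l\psi_{il}=-Z^{-1}\sum_{l\in S}\pi_l\psi_{il}=O(\theta)$, we obtain
$$\mathbb Er_{ij}=\frac{\pi_j}h\,\mathbb E\Big[I_i\Big(1+\tau\psi_{ij}-\frac\tau h\sum_lI_l\psi_{lj}\Big)\Big]+O(\theta)\frac{\pi_i\pi_j}h.$$
This first shows that $e'_{ij}=O(\theta+\tau)$. Consequently
$$\mathbb E\Big[I_i\sum_lI_l\psi_{lj}\Big]=\pi_i\psi_{ij}+\pi_i\sum_{l\ne i}\pi_l\Big(1-\frac{1+e'_{il}}h\Big)\psi_{lj}=\pi_i\big(\psi_{ij}+O(\theta+\tau)\big).$$
Substituting back proves (6).

Suppose now that $C\notin\mathcal C$. Separation gives a symmetric array $A$ with $\sum_{i\ne j}A_{ij}(C'_{ij}-C_{ij})>0$ for all $C'\in\mathcal C$. Each $C'-C$ has zero diagonal and zero row sums, so we may replace $A_{ij}$ by $A_{ij}+a_i+a_j$. Choose the replacement minimizing $\sum_{i\ne j}\pi_i\pi_j|A_{ij}|$.

The subgradient condition provides a matrix $\psi$ as above with $\psi_{ij}A_{ij}=|A_{ij}|$. For the corresponding $C'$, equation (6) yields
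$$\sum_{i\ne j}A_{ij}(C'_{ij}-C_{ij})\le-\frac1h\Big(\frac\tau2-O(\theta+\tau^2)\Big)\sum_{i\ne j}\pi_i\pi_j|A_{ij}|.$$
For a small absolute $\tau$ and $\theta=\tau^2$, this is nonpositive, a contradiction. ∎

### C.5 Sequential Rounding

Consider items $1,\dots,J$ with positive masses of sum $n$. Assume that $c=1-O(\eta)$, $b_j=O(\eta)$, $\sum_j\lambda_jb_j=0$ and $\zeta>0$. Assume also that the $b_j$ take $O(d)$ distinct values. For a nonempty set $V$ of items, define
$$m_V=\sum_V\lambda_j,\qquad b_V=\frac1{m_V}\sum_V\lambda_jb_j,\qquad\zeta_V=\zeta+\sum_V\lambda_j(b_j-b_V)^2,$$
$$H_V(i,j)=\frac1{m_V}+\frac{(b_i-b_V)(b_j-b_V)}{\zeta_V}.$$
Write $H_t=H_{\{t+1,\dots,J\}}$, and define $\sigma_t>0$ by
$$c/\sigma_t^2=1/\lambda_t+H_t(t,t).\tag{7}$$

**Lemma 7.** *Let $1\le r<J$ and $U=\{r+1,\dots,J\}$. Suppose that:*

1. *All items, apart from at most one exceptional item $t^*\le r$, satisfy $\lambda_j=O(\eta)$ and $b_j\le B_c(\lambda_j)$. Equality holds on $U$.*
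2. *$H_t(j,j)=O(1/R)$ for $0\le t\le r$ and $j>t$. Moreover, $m_UH_U(j,j)=1+o(1)$ on $U$.*
3. *If $t^*$ is present, then $\lambda_{t^*}\ge R$. Moreover, either $\sigma_{t^*}^2\ge1/4$, or $t^*=1$ and $\sigma_1^2\ge\max(1/5,\varphi(\pi_1))$.*

*Then, for large $d$, a $(c+d^{-30})$-design exists. If $r=1$, a $c$-design exists.*

*Proof.* **Decomposition.** Let $f_j=(1,b_j)^T$ and $G_V=\operatorname{diag}(0,\zeta)+\sum_V\lambda_jf_jf_j^T$. Then $H_V(i,j)=f_i^TG_V^{-1}f_j$. Define
$$(M_t)_{ij}=c\lambda_i\mathbf 1_{i=j}-c\lambda_i\lambda_jH_t(i,j)\quad(i,j>t),\qquad v_t=e_t-\sum_{j>t}\lambda_jH_t(j,t)e_j,$$
with the other entries of $M_t$ equal to zero. Then $M_0=M$. Since $G_V\succeq\sum_V\lambda_jf_jf_j^T$, we have $0\preceq M_t\preceq c\Lambda$. The vector $v_t$ and the rows of $M_t$ sum to zero.

The Sherman–Morrison formula gives
$$H_{t-1}(i,j)=H_t(i,j)-\frac{\sigma_t^2}cH_t(i,t)H_t(j,t),\qquad M_{t-1}=\sigma_t^2v_tv_t^T+M_t.\tag{8}$$
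In particular $\sigma_t^2=(M_{t-1})_{tt}$. Telescoping gives, for every $j$,
$$\sum_{t\le\min(r,j-1)}\sigma_t^2H_t(j,t)^2=O(1/R).\tag{9}$$
For ordinary $t\le r$, hypothesis 2 and (8) give $\sigma_t^2\ge\lambda_t/2$ and $H_t(t,t)=O(1/R)$. Cauchy–Schwarz then gives $H_t(j,t)=O(1/R)$ for $j>t$.

**Rounding.** Start from $\rho=\pi$. At step $t\le r$, draw an integer $k_t$ with conditional mean $\rho_t$. Put $\xi_t=k_t-\rho_t$, and replace $\rho$ by $\rho+\xi_tv_t$. Declare failure and stop if some $j>t$ then has $|\rho_j-\pi_j|>R^{-1/4}\lambda_j$. After failure, set all later $\xi_t$ to zero. The draws are as follows.

- For an ordinary item, put $\chi_t=M_{tt}-\pi_t(1-\pi_t)$. By (4), $0\le\chi_t=O(\eta\lambda_t)$. Take $k_t=2$ with probability $\chi_t/2$, take $k_t=1$ with probability $\rho_t-\chi_t$, and take $k_t=0$ otherwise. The variance is $\rho_t(1-\rho_t)+\chi_t\le2\lambda_t$.
- For the exceptional item, consider the two laws of mean $\rho_t$ supported on $\{\lfloor\rho_t\rfloor,\lceil\rho_t\rceil\}$ and on $\{\lfloor\rho_t-\sigma_t\rfloor,\lceil\rho_t+\sigma_t\rceil\}$. By hypothesis 3, some mixture has variance exactly $\sigma_t^2$. Use this mixture. Then $|\xi_t|\le4\sigma_t$, and $k_t\ge0$ because $\sigma_t^2\le c\lambda_t$ and $\lambda_t\ge R$.

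Until $j$ is rounded, $(\rho_j-\pi_j)/\lambda_j$ is a martingale. By (9) and the bounds above, its increments are $O(R^{-1/2})$ and its conditional variances sum to $O(1/R)$.

Freedman's inequality [11] applies to a martingale started at zero, with increments at most $L$ in absolute value and total conditional variance at most $W$. It bounds the probability of ever leaving $[-x,x]$ by $2\exp(-x^2/(2W+2Lx))$. Unrounded items with equal $b_j$ share the same martingale. Hence the failure probability $q$ is at most $O(d)\exp(-\Omega(R^{1/4}))$. If $r=1$, the increment bound gives $q=0$.

Even at failure, the unrounded coordinates satisfy $\rho_j=(1+o(1))\lambda_j$, and their sum is an integer. In that event, finish with a multinomial vector having these means. Its conditional covariance is at most $2\Lambda$.

**Final stage.** For $z\in\mathbb R^U$, let $\mathcal L(z)$ be the matrix with diagonal $z$ and off-diagonal entries $-\lambda_i\lambda_j(y_i+y_j)$, where
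$$y_i=\frac{z_i/\lambda_i-Y}{m_U-2\lambda_i},\qquad Y=\frac{\sum_Uz_i/(m_U-2\lambda_i)}{1+\sum_U\lambda_i/(m_U-2\lambda_i)}.$$
Hypothesis 2 gives $m_U\gtrsim R$, so this is well defined. The map $\mathcal L$ is linear, and its values have zero row sums because $Y=\sum_U\lambda_iy_i$. If $|z_i|\le a\lambda_i$ for all $i$, then $|y_i|\le3a/m_U$. Diagonal dominance then gives $\mathcal L(z)\preceq7a\Lambda$.

If no failure occurs, put $z_j=\rho_j(1-\rho_j)-(M_r)_{jj}=o(\lambda_j)$. On $U$, the matrix $M_r+\mathcal L(z)$ has diagonal $\rho_j(1-\rho_j)$ and zero row sums. Its off-diagonal entries are $-(1+o(1))\lambda_i\lambda_j/m_U$. The sum of the $\rho_j$ over $U$ is an integer equal to $(1+o(1))m_U$. Lemma 6 therefore supplies final counts with these means and this covariance.

**Total covariance.** The output has mean $\pi$. Let $s_t=\mathbb E\xi_t^2$. For an ordinary $j>t$, orthogonality of the increments and (8) show that, after $t$ steps,
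$$\mathbb E[\rho_j(1-\rho_j)+\chi_j]=(M_t)_{jj}-\sum_{l\le t}(s_l-\sigma_l^2)v_l(j)^2.\tag{10}$$
Removing the failed outcomes changes the left side by at most $2q\lambda_j$. Also $\sum_{l\le t}\sigma_l^2v_l(j)^2\le\lambda_j/8$ by (9).

Taking $j=t+1$ in (10), induction gives $|s_j-\sigma_j^2|\le8q\sigma_j^2$ for $j\le r$. For the exceptional item, this bound holds directly. Taking $t=r$ and using $\chi_j=0$ on $U$ gives $|\bar z_j|\le4q\lambda_j$, where $\bar z=\mathbb E[z\,\mathbf 1_{\text{no failure}}]$. Hence
$$\operatorname{Cov}(k)\preceq\sum_{t\le r}s_tv_tv_t^T+(1-q)M_r+\mathcal L(\bar z)+2q\Lambda\preceq M+O(q)\Lambda.$$
Adding $\delta\delta^T$ and using (3) proves both claims. ∎

### C.6 Proof of Theorem 3

By Lemma 1 and Proposition 2, it suffices to construct the designs. The displayed formula then follows by solving (2).

The laws of count vectors form a compact set, so we may assume that all masses are positive. We may also split a source into pieces, since adding up their counts turns a $c$-design for the pieces into one for the sources.

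Let $\nu_c=\varepsilon/\omega$ be the zero of $B_c$. It decreases with $c$, and equals $n/(d+1)$ at $c=1-(n-1)/d$. For $x,\nu_c\in[0,1/2)$ and $s=\varepsilon/(1-2\nu_c)$,
$$xB_c(x)=s(x-\nu_c)+\frac{\omega(x-\nu_c)^2}{(1-2x)(1-2\nu_c)}\ge s(x-\nu_c)+\omega(x-\nu_c)^2.\tag{11}$$

**Step 1: Small budgets and almost uniform masses.** Let $\kappa>0$ be a small absolute constant, and put $\nu=n/(d+1)$. Suppose that either

- $n\le\kappa d^{2/3}$, or
- $n\le4d^{2/3}$ and $|\lambda_i-\nu|\le1/d$ for all $i$.

Split each mass above $6\nu$ into equal pieces in $[3\nu,6\nu]$. At $c=c_n$, these pieces have $B_c\ge2\varepsilon\ge s$. Together with (11), this gives $\sum_j\lambda_jB_c(\lambda_j)\ge0$, where the sum runs over all resulting items.

The sum is nonpositive once $\nu_c$ reaches the largest item mass. It therefore vanishes for some $c\le c_n\le c^*$ with $\nu\le\nu_c\le\max_j\lambda_j$. Put $b_j=B_c(\lambda_j)$. Then $|b_j|\le12\nu$ in the first case and $|b_j|\le4/d$ in the second.

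The matrix $M$ has zero row sums, and by (4) its diagonal is $\pi_j(1-\pi_j)$. For $i\ne j$,
$$-\frac{nM_{ij}}{\pi_i\pi_j}=\frac{c+nb_ib_j}{(1+b_i)(1+b_j)}=1+O(\kappa^3)+o(1).$$
Fix $\kappa$ small enough that Lemma 6 applies. This gives the required design.

**Step 2: Choosing the biases.** Assume that Step 1 does not apply, so $n\gtrsim\eta^{-2}$. Set $c=c^*-d^{-30}$. Lemma 5 gives $0<\varepsilon\le3\eta$, $s\le4\eta$ and $(d+1)\nu_c\le n+d^{-28}$.

If $B_c(x)\ge8\eta$, then $x\ge\eta$. Together with (11), this gives
$$\sum_i\lambda_i\min(B_c(\lambda_i),8\eta)\ge-d^{-28}+\sum_i\min\big(\omega(\lambda_i-\nu_c)^2,\ 4\eta^2\big).$$
The right side is positive. Otherwise all masses would be within $2d^{-14}$ of $\nu_c$, and Step 1 would apply. By continuity there is $\beta\in[0,8\eta]$ such that
$$b_i=\min(B_c(\lambda_i),\beta)\quad\text{satisfies}\quad\sum_i\lambda_ib_i=0.$$
Below, *splitting* means dividing a mass above $24\eta$ into equal pieces in $[12\eta,24\eta]$. Each piece keeps the bias $\beta$, which is at most its value of $B_c$. This leaves $\zeta$ unchanged.

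**Step 3: Large slack.** Suppose that $\zeta\ge R^2\eta^2$. Split all large masses, and choose a final group $U$ of mass in $[R,R+1]$. Raise $b_j$ to $B_c(\lambda_j)$ on $U$. Lower all other biases by a common amount $O(\eta R/n)$ to restore $\sum_j\lambda_jb_j=0$.

This changes $\zeta$ by $O(R\eta^2)$. Therefore $H_V(j,j)=1/m_V+O(R^{-2})$ for all $V\supseteq U$. Lemma 7 applies with no exceptional item and gives a $c^*$-design.

**Step 4: Small slack forces near symmetry.** Suppose instead that $\zeta<R^2\eta^2$. We do not yet assume that $\zeta$ is positive. Label the sources so that $\lambda_0$ is largest, and put $u_i=\beta-b_i$. On $[0,\beta+\varepsilon]$, define
$$\ell(u)=B_c^{-1}(\beta-u)=\frac{\beta+\varepsilon-u}{\omega+2\beta-2u},\qquad p(u)=u\,\ell(u).$$
Then $\ell'=-1+o(1)$ and $p''=-2+o(1)$. Moreover $\lambda_iu_i=p(u_i)$ for every $i$, so
$$\sum_ip(u_i)=n\beta,\qquad\sum_ip(u_i)u_i-n\beta^2=c-\zeta>\tfrac12.\tag{12}$$

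Let $I=\{1,\dots,d\}$ if $u_0=0$, and $I=\{0,\dots,d\}$ otherwise. Let $\bar u$ be the largest solution of $|I|\,p(\bar u)=n\beta$. Put
$$y=\ell(\bar u),\qquad m=|I|y,\qquad x_i=\bar u-u_i,\qquad X=\eta^{-2}\sum_Ix_i^2.$$
By (12), $(\beta+\varepsilon)|I|p(\bar u)>1/2$. Since $\bar u,y=O(\eta)$, it follows that $\bar u\asymp y\asymp\eta$ and $m\asymp\eta^{-2}$.

We claim that
$$\sum_Ip(u_i)x_i\gtrsim\eta^3X.\tag{13}$$
Let $\gamma=-p'(\bar u)=\bar u-y+o(\eta)$. It is nonnegative by the choice of $\bar u$. Taylor's theorem gives $p(u_i)=p(\bar u)+\gamma x_i-a_ix_i^2$ with $a_i=1+o(1)$. Summing gives $\gamma\sum_Ix_i=\sum_Ia_ix_i^2$. If $\gamma=0$, all $x_i$ vanish. Otherwise
$$\sum_Ip(u_i)x_i=\sum_Ix_i^2\Big(\frac{a_ip(\bar u)}\gamma+\gamma-a_ix_i\Big).$$
Here $\gamma-a_ix_i\ge-y-o(\eta)$. Also $\gamma\le\bar u-y/2$, which gives $p(\bar u)/\gamma\ge y+y^2/(2\bar u)$. Each bracket is thus at least $y^2/(2\bar u)-o(\eta)\gtrsim\eta$. This proves (13).

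By (12) and (13), $n\beta(\bar u-\beta)>1/2$. Since $n\beta=m\bar u\asymp\eta^{-1}$, we get $-B_c(y)=\bar u-\beta\asymp\eta$. Define
$$\bar\delta=m(\bar u-\beta)=(n-m)\beta\asymp\eta^{-1},\qquad w=m(n-m)/n.$$
Then $n-m\gtrsim\eta^{-2}$, $w\asymp\eta^{-2}$ and $\bar u=\bar\delta/w$. Equation (12) becomes
$$w\zeta=(cw-\bar\delta^2)+w\sum_Ip(u_i)x_i.\tag{14}$$

To bound the first term, consider $G(t)=c^*t(n-t)/n-\delta^*(t)^2$ on $[m-2,m+2]$. There $\delta^*\asymp\eta^{-1}$, $(\delta^*)'=O(\eta)$ and $(\delta^*)''=O(\eta^3)$. Hence $G''=O(\eta^2)$.

The function $n-t+\delta^*(t)$ has derivative $-1+O(\eta)$, so it takes a value in $\mathbb Z+\frac12$ on each side of $m$ in this interval. Lemma 5 gives $G\ge1/4$ at both points. Thus $G(m)\ge1/4-O(\eta^2)$.

Replacing $c^*$ by $c$ changes $G(m)$ by $O(d^{-28})$. If $|I|=d+1$, replacing $m/d$ by $y$ changes it by a further $O(\eta)$. Therefore
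$$cw-\bar\delta^2\ge\tfrac14-O(\eta),\qquad\text{and}\qquad cw-\bar\delta^2\ge\tfrac14-O(\eta^2)\ \text{ if }|I|=d.\tag{15}$$
From (13)–(15) and $\zeta<R^2\eta^2$, we obtain
$$\zeta\gtrsim\eta^2,\qquad\bar u^2w\le c,\qquad X=O(R^2/\eta).$$

A source with $u_i>0$ has mass $y+O(|x_i|)$. The total mass of such sources is at most $m+O(\eta\sqrt{dX})=m+O(R/\eta)$. Hence the sources with $u_i=0$ have total mass $\gtrsim\eta^{-2}$. There are $O(1+X)$ of them, and they include the largest source. We conclude that $|I|=d$ and
$$1/\lambda_0=O\big(\eta^2(1+X)\big),\qquad\lambda_0\ge R.\tag{16}$$

**Step 5: Rounding when the slack is small.** Call $i\ge1$ an *outlier* if $|x_i|>\eta/R$, and let $\mathcal B$ contain the other indices $i\ge1$. There are at most $R^2X=o(d)$ outliers. Thus $m_{\mathcal B}\asymp\eta^{-2}$, and $b_i=B_c(\lambda_i)$ on $\mathcal B$.

Order the outliers first, splitting the large ones. Place source $0$ next, unsplit, as the exceptional item. Place $\mathcal B$ last, and let $U$ be a final segment of mass in $[R,R+1]$. Hypothesis 1 of Lemma 7 holds.

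For hypothesis 2, a set $V$ of remaining items has one of two forms.

- If $V\subseteq\mathcal B$, its biases differ by at most $2\eta/R$. Since $\zeta\gtrsim\eta^2$, we have $H_V(j,j)=1/m_V+O(R^{-2})$ on $V$.
- If $V\supseteq\mathcal B\cup\{0\}$, then $\zeta_V\gtrsim\eta^2\min(\lambda_0,m_{\mathcal B})$, because $\beta-b_i\asymp\eta$ on $\mathcal B$. Hence $H_V(j,j)=O(1/R)$.

It remains to check hypothesis 3. Let $\sigma^2$ be the variance assigned to source $0$ by (7), so that
$$\frac c{\sigma^2}=\frac1{\lambda_0}+\frac1{m_{\mathcal B}}+\frac{(\beta-b_{\mathcal B})^2}{\zeta_{\mathcal B}}.$$
Cauchy–Schwarz and (13) give
$$0\le\beta-b_{\mathcal B}\le\frac{\sum_{\mathcal B}p(u_i)u_i}{\sum_{\mathcal B}p(u_i)}\le\bar u+\frac{\sum_{\text{outliers}}p(u_i)|x_i|}{\sum_{\mathcal B}p(u_i)}\le\bar u\big(1+O(\eta^3RX)\big).$$
Combining this with (13)–(16) and $\bar u^2w\le c$, we find an absolute $\kappa'>0$ such that
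$$\frac1{\sigma^2}\le\frac4{1+\kappa'\eta X}+O\big(\eta^2(1+X)\big).\tag{17}$$
In particular $\sigma^2\ge1/4-o(1)$.

If $X\ge R^{-2}$, the error term in (17) is $o(\min(1,\eta X))$. Then $\sigma^2\ge1/4$, and Lemma 7 gives a $c^*$-design.

If $X<R^{-2}$, there are no outliers, and source $0$ is rounded first. With $m'=n-\lambda_0\asymp\eta^{-2}$, we have
$$\sigma^2=c\,\frac{m'(n-m')}n-\delta_0^2,\qquad\delta_0=-\sum_{i\ge1}\lambda_iB_c(\lambda_i)\asymp\eta^{-1}.$$
The function $xB_c(x)$ has second derivative at least $1$ on $[0,1/2)$. Two cases remain.

- **The masses $\lambda_1,\dots,\lambda_d$ have range above $d^{-10}$.** Strong convexity gives $\delta_0\le\delta^*(m')-d^{-21}$. Lemma 5 yields
$$\sigma^2\ge\varphi(\pi_0)+d^{-21}-d^{-30}m'\ge\varphi(\pi_0).$$
Lemma 7 again gives a $c^*$-design.

- **Their range is at most $d^{-10}$.** Replace $c$ by $c^*$. Set $b_i=B_{c^*}(\lambda_i)$ for $i\ge1$, and choose $b_0$ to keep $\sum_i\lambda_ib_i=0$. This changes $\zeta$ and $\sigma^2$ by $O(d^{-28})$. Convexity gives $\delta_0\le\delta^*(m')$, so Lemma 5 gives $\sigma^2\ge\varphi(\pi_0)$.

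  Take $U=\{1,\dots,d\}$. Its biases differ by $O(d^{-10})$, so $m_UH_U(j,j)=1+o(1)$. Lemma 7 applies with $r=1$ and gives a $c^*$-design.

All cases are covered. ∎

### C.7 Proof of Corollary 4

Case 1 follows by letting $n\to\infty$ in (2).

For Case 2, the inequality $c_h\le c_n$ is equivalent to $g_h\ge g_0$, where $g_0=(d+1-h)/(d+1-n)$. The left side of (2) minus the right side is increasing for $g\ge1$. So the condition is that this difference is nonpositive at $g_0$, which rearranges to the stated inequality.

Fix $\alpha\in(0,1)$. If $n\le(1-\alpha)(2d)^{2/3}$, the left side of that inequality is at most $n^3d/4\le(1-\alpha)^3d^3$, while the right side is $(1-o(1))d^3$. If $(1+\alpha)(2d)^{2/3}\le n\le d/2$, take $h=\lfloor n/2\rfloor$. The right side is at most $(d-h)d^2$, and the left side is at least $(d-h)n(n^2-1)/4$. The inequality then fails for large $d$. ∎

## Appendix D: Limitations

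- **Remaining dimensions.** The constant $d_0$ is effective but has not been computed, and the estimates above make it very large. For $2\le d<d_0$ we prove only the lower bound. The agreement in Section 5 suggests that the formula holds for every $d\ge2$, but this remains a conjecture.
- **Selection model.** The upper bound allows repeated points, as in [1]. It does not address selection without replacement.
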